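\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
\textbf{How Many Estimating Equations Does V-learning Need?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
V-learning compares treatment regimes by solving importance-weighted estimating equations, one for each of $q$ basis functions. Its theory assumes that these equations have a unique solution under every regime considered. We ask whether a better choice of equations removes this assumption, and how many equations it takes. Let $\gamma$ be the discount factor and $c_0$ a lower bound on the treatment probabilities. If the equations are smooth and fixed in advance, the answer is exactly $\binom{q+k-1}{k}$, where $k$ is the least odd positive integer with $\gamma^{k+1}\le c_0$. The minimum is attained by an explicit estimator that is asymptotically normal without an invertibility assumption. If the equations may be tailored to the data-generating law and there are $K$ treatments, the answer is $q^{\max(1,\kappa)}$ up to logarithms, where $\kappa=\log K/\log\gamma^{-2}$. The same exponent limits every other method. When $\kappa>1$, a value model that is correct for all regimes in the class improves on the model-free minimax regret only after about $q^\kappa$ transitions have been observed.
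\end{abstract}

\section{Introduction}

A mobile health study records long sequences of states and treatments, and a single data set is then used to compare many regimes that no patient followed. V-learning \citep{luckett} makes these comparisons by fitting a linear model with $q$ basis functions to the state-value function of each regime. The fit uses an importance-weighted Bellman identity. This identity remains valid after multiplication by any function $\psi$ of the current state, which we call an instrument.

\citet{luckett} use the basis itself as the instrument. They ensure that the resulting equations are invertible through a matrix inequality, their Assumption~5. Randomizing treatment secures ignorability and positivity, but it does not secure this inequality. It is therefore natural to ask whether the freedom in $\psi$ can take its place. Is there one instrument that identifies the value model under all regimes, and how many coordinates must it have?

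We answer this question in two settings. For instruments chosen without knowledge of the transition law, we find the exact minimum. It is attained by the monomials of one odd degree in the basis functions, and it jumps from $q$ to $\binom{q+2}{3}$ when $\gamma^2$ passes the positivity constant. For instruments tailored to the law, we find the exact exponent of $q$. Here $q$ equations suffice if $\gamma<K^{-1/2}$, whereas a higher power of $q$ is needed if $\gamma>K^{-1/2}$. The construction behind this result also gives the minimax regret, up to logarithms, for selecting a regime from a correctly modeled finite class.

The instrumental variable view of temporal difference methods goes back to \citet{bradtke}. Conditions of the type in Assumption~5 appear in \citet{melo} and \citet{bertsekas}, and \citet{chen} noted that such a condition can be infeasible when $K\gamma^2\ge1$. \citet{kolter} restores stability for one target regime by reweighting states. \citet{perdomo} show that invertibility is necessary for a broad class of linear estimators, and \citet{amortila} give finite-sample bounds when it holds. General test functions are studied by \citet{zanettewainwright}, and \citet{shariff} assume that a small set of representative states is given. We know of no earlier determination of the number of equations required.

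For regime selection, polynomially many simulated transitions suffice if the action-value functions of all regimes are linear \citep{lattimore}. For fixed $K$, they also suffice to compete with any deterministic regime whose state-value function is linear \citep{weisz21}. The exponential lower bounds of \citet{zanette} and \citet{weisz22} use action sets that are infinite or grow with the problem, and the former concern designs fixed in advance. Linearity over a prescribed class is considered by \citet{karimi}, who prove computational hardness. Our lower bound is statistical, holds for adaptive designs and every fixed $K\ge2$, and has a matching upper bound.

Several of our tools are borrowed. Working with Bellman operators in $L_p$ follows \citet{munos}. The exponent in our upper bound for tailored instruments is the one for discretizing subspaces of $L_p$ \citep{blm}, and we obtain it by the Gaussian smoothing argument of \citet{langford}. Hiding a leaf of a tree behind nearly orthogonal features is an idea of \citet{du}, whose value model is only approximately correct. We use the randomization in the regime to absorb the approximation error exactly.

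Section~\ref{setup} defines the identification problem and Section~\ref{select} defines the selection problem. Section~\ref{theory} states the results. Section~\ref{example} evaluates them for a diabetes study, and Section~\ref{conc} discusses their scope. All proofs are given in the Appendix.

\section{Estimating equations with general instruments}\label{setup}

The data are $n$ independent copies of a Markov trajectory $(S^1,A^1,\ldots,S^T,A^T,S^{T+1})$, with treatments in $\mathcal A=\{0,\ldots,K-1\}$, $K\ge2$. The utility $U^t=u(S^{t+1},A^t,S^t)$ is given by a known function with $|u|\le1$. As in \citet{luckett}, ignorability and consistency give the transition law a causal meaning.

Every function of the state is set to zero once follow-up has ended. Write $P_af(s)=\E\{f(S^{t+1})\mid S^t=s,A^t=a\}$, so that $P_a$ is a sub-Markov kernel. A regime $\pi$ gives treatment $a$ in state $s$ with probability $\pi(a;s)$, and $P_\pi f(s)=\sum_a\pi(a;s)P_af(s)$. Let $r_\pi(s)$ be the expected one-step utility under $\pi$. For $\gamma\in(0,1)$, the state-value function $V(\pi,\cdot)$ is the unique bounded solution of $V=r_\pi+\gamma P_\pi V$. Its working model is $\Phi(s)^\T\theta$, with $\theta\in\R^q$.

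Let $\mu$ be the regime that generated the data and let $\omega(B)=\E\sum_{t=1}^T1(S^t\in B)$. Fix $c_0\in(0,1/K]$. By a \emph{model} we mean a data-generating law and a basis that satisfy the following.

\begin{assumption}\label{pos}
For all $a$ and $s$, $\mu(a;s)\ge c_0$.
\end{assumption}
\begin{assumption}\label{sampling}
Either the chain is stationary and $T$ is fixed, or each patient is observed until follow-up ends and $\E T<\infty$.
\end{assumption}
\begin{assumption}\label{basis}
The coordinates of $\Phi$ are bounded and linearly independent in $L_2(\omega)$.
\end{assumption}

Both sampling schemes give $\omega P_\mu\le\omega$. Hence, for every regime,
\begin{equation}\label{dom}
\omega P_\pi\le c_0^{-1}\omega .
\end{equation}
For a bounded instrument $\psi$ with values in $\R^m$, define
\[
\Lambda_n(\pi,\theta)=\frac1n\sum_{i=1}^n\sum_{t=1}^{T_i}
\frac{\pi(A_i^t;S_i^t)}{\mu(A_i^t;S_i^t)}
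\left\{U_i^t+\gamma\Phi(S_i^{t+1})^\T\theta-\Phi(S_i^t)^\T\theta\right\}\psi(S_i^t),
\]
and let $\widehat\theta_n^\pi$ minimize $\|\Lambda_n(\pi,\theta)\|^2+\lambda_n\|\theta\|^2$, where $\lambda_n\ge0$. V-learning is the case $\psi=\Phi$. We have $\E\Lambda_n(\pi,\theta)=\int\psi r_\pi\dd\omega-W(\pi)\theta$, where
\[
W(\pi)=\int\psi\,(\Phi-\gamma P_\pi\Phi)^\T\dd\omega .
\]
We call $\psi$ \emph{identifying} if $W(\pi)$ has full column rank for every regime $\pi$. The next lemma shows that this gives the uniform invertibility for which Assumption~5 of \citet{luckett} was introduced.

\begin{lem}\label{uniform}
If $\psi$ is identifying, then $\inf_\pi\inf_{\|\theta\|=1}\|W(\pi)\theta\|>0$.
\end{lem}

An analyst who does not know the law needs a rule for building $\psi$ from the basis. Call a locally bounded measurable map $g:\R^q\to\R^m$ \emph{universal} if $\psi=g\circ\Phi$ is identifying in every model with $q$ basis functions. For the linear basis $\Phi(s)=(1,s^\T)^\T$, every instrument is a function of $\Phi$.

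To measure what knowledge of the law could add, let $m^*(q)$ be the least $m$ such that every model with at most $q$ basis functions has some identifying instrument with $m$ coordinates.

\section{Selecting a regime from designed data}\label{select}

A failure of identification might be only a defect of one-step estimating equations. We therefore also consider arbitrary methods and designs.

A \emph{selection problem} consists of a state space, a bounded basis of at most $q$ functions, a utility, a reference distribution $\mathcal R$, and a finite class $\Pi$ of regimes. All of these are known. A transition law is \emph{compatible} if $V(\pi,\cdot)$ lies in the span of the basis for every $\pi\in\Pi$. This is the specification assumption of V-learning.

A procedure with budget $N$ chooses $N$ state--treatment pairs in sequence and observes one transition from each. Every choice may depend on all earlier observations. The procedure then returns $\widehat\pi\in\Pi$. This covers micro-randomized trials, online updating, and unrestricted use of a simulator. With $V_{\mathcal R}(\pi)=\int V(\pi,s)\dd\mathcal R(s)$, the regret of the procedure is $\max_{\pi\in\Pi}V_{\mathcal R}(\pi)-\E V_{\mathcal R}(\widehat\pi)$.

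\section{Theoretical results}\label{theory}

Define
\[
k=\min\{j\in\{1,3,5,\ldots\}:\gamma^{j+1}\le c_0\},
\qquad
\kappa=\frac{\log K}{\log\gamma^{-2}} .
\]
Under equal randomization, $c_0=1/K$ and $k=2\lceil\kappa\rceil-1$. The letter $C$ denotes positive constants that depend only on $K$ and $\gamma$.

Theorem~\ref{universal} determines the smallest universal instrument and shows that it supports the usual asymptotic theory.

\begin{thm}\label{universal}
The following hold.
\begin{enumerate}
\item The vector of all $\binom{q+k-1}{k}$ monomials of degree $k$ on $\R^q$ is universal.
\item Let $g:\R^q\to\R^m$ be infinitely differentiable on some nonempty open set. If $m<\binom{q+k-1}{k}$, then $g$ is not universal. In fact, there is a stationary model with finitely many states and all transition probabilities positive in which $W(\pi)$ is rank deficient for the regime that always gives treatment $1$.
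\item Use the instrument of part 1 in a stationary model, with $\lambda_n=o_P(n^{-1/2})$. Suppose that $\Pi$ has a finite $L_2$ bracketing integral under the law of $(S^1,A^1)$, and that $V(\pi,\cdot)=\Phi^\T\theta_0^\pi$ for all $\pi\in\Pi$. Then $\sqrt n(\widehat\theta_n^\pi-\theta_0^\pi)$ converges weakly in $\ell^\infty(\Pi)^q$ to a tight, mean zero Gaussian process.
\end{enumerate}
\end{thm}

\begin{rmrk}
Part 2 requires smoothness on only one open set, so it covers splines, radial basis functions, indicators of rectangles and neural network features. The rank of $W(\pi)$ does not depend on the utility, so the failure can occur with a correctly specified value model.
\end{rmrk}

Theorem~\ref{tailored} allows any bounded measurable instrument, chosen with full knowledge of the law.

\begin{thm}\label{tailored}
The following hold.
\begin{enumerate}
\item If $K\gamma^2<1$, then $m^*(q)=q$. One can take $\psi=h\Phi$ for a scalar weight $h\ge0$.
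\item If $K\gamma^2\ge1$ and $q\ge3$, then $m^*(q)\le Cq^\kappa(\log q)^{3\kappa+2}$.
\item If $K\gamma^2\ge1$ and $q\ge3$, then $m^*(q)\ge C^{-1}q^\kappa(\log q)^{-6\kappa}$. This remains true if full rank is required only for regimes that give every treatment positive probability.
\end{enumerate}
\end{thm}

\begin{rmrk}
For one regime and a known law, the $q$ instruments $\Phi-\gamma P_\pi\Phi$ suffice. The growth in part 3 is the cost of serving all regimes at once. In particular, when $K\gamma^2>1$, no reweighting of states can rescue the original $q$ equations in general.
\end{rmrk}

Theorem~\ref{regret} shows that $q^\kappa$ is also the sample size at which the value model becomes useful. Let
\[
\Delta(N,q)=\min\left\{N^{-1/(2\kappa)},\ \left(q^{\kappa-1}/N\right)^{1/2}\right\}.
\]

\begin{thm}\label{regret}
If $K\gamma^2>1$, the following hold.
\begin{enumerate}
\item For every selection problem and $N\ge2$, some procedure has regret at most $C\Delta(N,q)\log(N|\Pi|)$ under every compatible law. It draws baseline states from distributions fixed in advance and randomizes treatments equally.
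\item For all $N,q\ge C$, there is a selection problem with $|\Pi|\le N$ in which every procedure has regret at least $C^{-1}\Delta(N,q)(\log q)^{-3(\kappa-1)}$ under some compatible law.
\end{enumerate}
\end{thm}

The first term of $\Delta$ is attainable with no value model, and it is the rate found by \citet{bubeck} for open-loop planning. It is the smaller term exactly when $N\le q^\kappa$.

\section{Illustration: Type 1 diabetes}\label{example}

The case study of \citet{luckett} has eight state variables, so its linear basis has $q=9$. It uses two or eight treatment options and three discount factors. Table~\ref{tab} evaluates our results for an equally randomized trial with these features.

\begin{table}[h!]
\centering
\begin{tabular}{cc|ccr}
\hline
$K$ & $\gamma$ & $\kappa$ & $k$ & Universal equations\\
\hline
2 & 0.7 & 0.97 & 1 & 9\\
  & 0.8 & 1.55 & 3 & 165\\
  & 0.9 & 3.29 & 7 & 6,435\\
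\hline
8 & 0.7 & 2.92 & 5 & 1,287\\
  & 0.8 & 4.66 & 9 & 24,310\\
  & 0.9 & 9.87 & 19 & 2,220,075\\
\hline
\end{tabular}
\caption{Exponents, degrees and minimum numbers of universal equations for $q=9$.}
\label{tab}
\end{table}

The original nine equations are guaranteed by the design only in the first row. These are worst-case counts, and they do not show that the equations were singular for the data analyzed in that study.

\section{Conclusion}\label{conc}

The invertibility assumption of V-learning can be removed by using odd powers of the basis as instruments, and no smaller smooth family does so. Knowing the law reduces the count to about $q^{\max(1,\kappa)}$ and no further. Beyond $\gamma=K^{-1/2}$, the same exponent determines the minimax regret, and a nonadaptive randomized trial attains it up to logarithms.

Some questions remain. The logarithmic factors in Theorems~\ref{tailored} and \ref{regret} do not match. The regimes in their lower bounds are not drawn from a low-dimensional parametric family, and such families may be easier. Finally, Theorem~\ref{tailored} proves that small instruments exist but does not estimate them from data.

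\section*{Appendix}

We use two published results.

\emph{Optimal design} \citep{kiefer}. A compact set $Z$ that spans $\R^q$ carries a finitely supported probability measure whose second moment matrix $\Sigma$ satisfies $z^\T\Sigma^{-1}z\le q$ for all $z\in Z$.

\emph{Widths of the Euclidean ball} \citep{kashin,garnaev}. There is an absolute constant $C_1$ with the following property. For every $d\ge1$ and $\delta\in(0,1)$, some subspace $H\subset\R^d$ of dimension at most $C_1\delta^{-2}\log(ed)$ satisfies
\begin{equation}\label{kashin}
\min_{h\in H}\|v-h\|_\infty\le\delta\|v\|_2\qquad\mbox{for all }v\in\R^d .
\end{equation}

Lemmas~\ref{contact} and \ref{tree} are stated and proved after the theorems.

\begin{proof}[Proof of Lemma~\ref{uniform}]
The regimes form a weak-$*$ compact subset of $L_\infty(\omega)^K$, on which $\pi\mapsto W(\pi)$ is weak-$*$ continuous. The smallest singular value therefore attains its infimum, which is positive.
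\end{proof}

\begin{proof}[Proof of Theorem~\ref{universal}]
Proof of part 1: Let $\theta\ne0$, $f=\Phi^\T\theta$, $h=\gamma P_\pi f$ and $p=k+1$, which is even. Jensen's inequality and (\ref{dom}) give
\[
\int h^p\dd\omega\le\gamma^pc_0^{-1}\int f^p\dd\omega\le\int f^p\dd\omega .
\]
By strict convexity, $pf^k(f-h)\ge f^p-h^p$, with equality only where $h=f$. By (\ref{dom}), $\|h\|_{L_\infty(\omega)}\le\gamma\|f\|_{L_\infty(\omega)}$, so $h\ne f$ on a set of positive measure. Thus $\int f^k(f-\gamma P_\pi f)\dd\omega>0$. Since $f^k$ is a linear combination of the coordinates of $\psi$, it follows that $W(\pi)\theta\ne0$.

Proof of part 2: The case $q=1$ is trivial, so let $d=q-1\ge1$. Suppose that no model of the stated kind exists. We show that $m\ge\binom{d+k}{k}$.

Choose $\phi_0\ne0$ so that $\psi(x)=g(\phi_0,x)$ is smooth on a nonempty open subset of $\R^d$. The states will be points of this set, with $\Phi(x)=(\phi_0,x^\T)^\T$. Choose a point at which the span of all partial derivatives of $\psi$, including order zero, has maximal dimension. Choose derivatives $\partial^{\iota_1}\psi,\ldots,\partial^{\iota_l}\psi$ that form a basis of the span there. They remain independent on a small open cube $O$ about the point. By maximality, every derivative of $\psi$ is a combination of them on $O$, with smooth coefficients.

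Let $\mathcal F$ be the span of the coordinates of $\psi$, restricted to $O$. For $h\in\mathcal F$, the vector $(\partial^{\iota_1}h,\ldots,\partial^{\iota_l}h)$ solves a homogeneous linear differential equation along each segment in $O$. Hence no nonzero member of $\mathcal F$ has all its derivatives zero at a point.

Let $\mathcal M$ be the set of finitely supported laws of $(S,A,S')$ on $O\times\mathcal A\times O$ with the following properties: $S$ and $S'$ have the same law, $A$ is independent of $S$, $P(A=1)=c_0$, and the other treatments are equally likely. This set is convex, and each member defines a stationary chain that satisfies Assumption~\ref{pos}. Write $x=(y,z)$ with $z\in\R$, and fix $f(x)=z-\alpha-\beta^\T y$. Then $f=\Phi^\T\theta$ with $\theta\ne0$. For $M\in\mathcal M$, define a linear functional on $\mathcal F$ by
\[
\ell_M(h)=\E_M\left[h(S)\{f(S)-\gamma f(S')\}\mid A=1\right].
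\]
It is affine in $M$, so $\{\ell_M:M\in\mathcal M\}$ is a convex subset of the dual of $\mathcal F$.

We claim that zero is not an interior point of this set. Otherwise zero is interior to the convex hull of finitely many $\ell_{M_i}$. Take a finite subset of $O$ that contains all their states and affinely spans $\R^d$. Let $M_0\in\mathcal M$ make $S$, $A$ and $S'$ independent, with $S$ uniform on this subset. For small $\epsilon>0$, the functional $-\epsilon\ell_{M_0}$ lies in the convex hull. Some mixture $M$ with positive weight on $M_0$ therefore has $\ell_M=0$. This mixture is a model with positive transition probabilities, and $W(\pi)\theta=0$ for the regime that always gives treatment $1$. That contradicts our supposition and proves the claim. By separation, there is a nonzero $h\in\mathcal F$ with
\begin{equation}\label{support}
\ell_M(h)\ge0\qquad\mbox{for all }M\in\mathcal M .
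\end{equation}

Fix $(y,z)\in O$ with $f(y,z)=0$, and put $\eta(t)=h(y,z+t)$. Taking $S=S'=(y,z+t)$ in (\ref{support}) gives $t\eta(t)\ge0$ for small $|t|$. Suppose that the first nonzero Taylor term of $\eta$ at zero is $bt^j$ with $j<k$. Then $j$ is odd and $b>0$. The definition of $k$ shows that $\lambda=c_0^{-1/(j+1)}$ satisfies $\gamma\lambda>1$.

Consider the chain on the points $(y,z+\epsilon\lambda^i)$, $0\le i\le I$, in which treatment $1$ moves $i$ to $\min(i+1,I)$ and every other treatment moves $i$ to $0$. Its stationary probabilities are $(1-c_0)c_0^i$ for $i<I$ and $c_0^I$ for $i=I$. Since $c_0\lambda^{j+1}=1$, its law $M$ satisfies
\[
\lim_{\epsilon\downarrow0}\frac{\ell_M(h)}{b\epsilon^{j+1}}
=I(1-c_0)(1-\gamma\lambda)+1-\gamma .
\]
This is negative for large $I$, contradicting (\ref{support}). Thus $\partial_z^ih=0$ on $O\cap\{f=0\}$ for all $i<k$. As $(\alpha,\beta)$ was arbitrary, Lemma~\ref{contact} gives $m\ge\dim\mathcal F\ge\binom{d+k}{k}$.

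Proof of part 3: Write $\Lambda_n(\pi,\theta)=\widehat b(\pi)-\widehat W(\pi)\theta$. One patient contributes to each entry of $\widehat b$ and $\widehat W$ a sum of $T$ terms, each a fixed bounded function times $\pi(A^t;S^t)$. These classes have finite bracketing integrals and so are Donsker. The vectors $\theta_0^\pi$ are bounded, by Assumption~\ref{basis} and $|V|\le(1-\gamma)^{-1}$. Since $\E\Lambda_n(\pi,\theta_0^\pi)=0$, the process $\sqrt n\Lambda_n(\pi,\theta_0^\pi)$ is a continuous linear image of the corresponding empirical processes, and it has a tight, mean zero Gaussian limit. Finally,
\[
\widehat\theta_n^\pi-\theta_0^\pi
=(\widehat W^\T\widehat W+\lambda_nI)^{-1}
\{\widehat W^\T\Lambda_n(\pi,\theta_0^\pi)-\lambda_n\theta_0^\pi\}.
\]
Here $\widehat W\to W$ uniformly in probability, and $(W^\T W)^{-1}$ is uniformly bounded by part 1 and Lemma~\ref{uniform}. Slutsky's theorem completes the proof.
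\end{proof}

\begin{proof}[Proof of Theorem~\ref{tailored}]
We first construct a measure for parts 1 and 2. Take an optimal design on the support of $\omega\circ\Phi^{-1}$. Replace each atom by $\omega$ conditioned on $\Phi$ lying in a small neighborhood of that atom. This gives a probability measure $\varrho\ll\omega$ with $\Phi^\T(\int\Phi\Phi^\T\dd\varrho)^{-1}\Phi\le2q$, $\omega$-almost everywhere.

For $\eta\in(0,1)$, let $\nu$ be the probability measure proportional to $\eta\sum_{j\ge0}(1-\eta)^j\varrho\bar P^j$, where $\bar P=K^{-1}\sum_aP_a$. Then $\nu\ll\omega$, $\nu\ge\eta\varrho$ and $\nu\bar P\le\nu/(1-\eta)$. Change basis so that $\int\Phi\Phi^\T\dd\nu=I$. Almost everywhere, $\|\Phi\|$ and all $\|P_a\Phi\|$ are then at most $R=(2q/\eta)^{1/2}$. Writing $f^*=\max_a|P_af|$, we have, for $p\ge1$,
\begin{equation}\label{maximal}
\int(f^*)^p\dd\nu\le K\int\bar P|f|^p\dd\nu\le\frac{K}{1-\eta}\int|f|^p\dd\nu .
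\end{equation}

Proof of part 1: Choose $\eta$ with $K\gamma^2<1-\eta$, and let $\psi=(\mathrm d\nu/\mathrm d\omega)\Phi$. For unit $\theta$ and every $\pi$, (\ref{maximal}) and the Cauchy--Schwarz inequality give
\[
\theta^\T W(\pi)\theta\ge1-\gamma\{K/(1-\eta)\}^{1/2}>0 .
\]
Truncating the density at a high level makes $\psi$ bounded and changes $W(\pi)$ by an arbitrarily small amount, uniformly in $\pi$. Conversely, rank $q$ requires at least $q$ rows.

Proof of part 2: Let $\eta=1/\log q$ and define $p$ by $K\gamma^p=(1-\eta)^2$. Then $2\le2\kappa<p\le2\kappa+C\eta$. For $f=\Phi^\T\theta$, put $G_\theta=(|f|-\gamma f^*)_+$. Wherever $G_\theta>0$, the residual $f-\gamma P_\pi f$ has the sign of $f$ for every $\pi$. We seek a small set of states that contains such a point for each $\theta\ne0$.

Let $\|\theta\|=1$. Then $\|f\|_{L_p(\nu)}\ge1$, and (\ref{maximal}) gives $\|G_\theta\|_{L_p(\nu)}\ge1-(1-\eta)^{1/p}\ge\eta/p$. Put $t_j=2^j\eta/(2p)$, and let $J\le C\log q$ be the number of $j\ge0$ with $t_j\le R$. Since $G_\theta\le R$,
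\[
(2t_0)^p\le\int G_\theta^p\dd\nu\le t_0^p+\sum_{j<J}(2t_j)^p\,\nu(G_\theta\ge t_j).
\]
Hence, for some $j<J$,
\begin{equation}\label{level}
\nu(G_\theta\ge t_j)\ge\alpha_j,\qquad\mbox{where }\alpha_j=2^{-jp}/(2J).
\end{equation}

Draw $X_1,\ldots,X_m$ independently from $\nu$. For each $j<J$, set $\sigma_j^{-2}=72(R/t_j)^2\log\{16(K+1)m\}$, let $Q_{\theta,j}$ be the normal law with mean $\theta$ and covariance $\sigma_j^2I$, and define
\[
B_j=\left\{\vartheta:\ \nu(G_\vartheta\ge2t_j/3)\ge\alpha_j/2,\ \ \max_iG_\vartheta(X_i)<2t_j/3\right\}.
\]
A fixed $\vartheta$ belongs to $B_j$ with probability at most $e^{-m\alpha_j/2}$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{prior}
Q_{0,j}(B_j)\le2Je^{-m\alpha_j/2}\qquad\mbox{for all }j<J .
\end{equation}
Let $D_i$ be the set of states at which each of $\Phi,P_0\Phi,\ldots,P_{K-1}\Phi$ is within $t_0/12$ of its value at $X_i$. Almost surely, $\nu(D_i)>0$ and these values at $X_i$ have norm at most $R$. Fix a sample with these properties and (\ref{prior}).

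Suppose that a unit $\theta$ has $\max_iG_\theta(X_i)<t_0/3$. Take $j$ as in (\ref{level}) and draw $\vartheta\sim Q_{\theta,j}$. At each state where the bound $R$ holds,
\[
P\{|G_\vartheta(s)-G_\theta(s)|>t_j/3\}
\le2(K+1)\exp\left(-\frac{t_j^2}{72\sigma_j^2R^2}\right)=\frac1{8m}.
\]
With probability at least $7/8$, such a change occurs at no $X_i$. With probability at least $3/4$, it occurs on at most half the $\nu$-mass of $\{G_\theta\ge t_j\}$. Therefore $Q_{\theta,j}(B_j)\ge1/2$. The Cauchy--Schwarz inequality gives $Q_{\theta,j}(B_j)^2\le Q_{0,j}(B_j)\exp(\sigma_j^{-2})$. Combining this with (\ref{prior}), and using $p\ge2$ and $t_j\le R$, we obtain
\[
m\le\frac2{\alpha_j}\{\sigma_j^{-2}+\log(8J)\}
\le CJ(R/t_0)^p\log(mq)
\le Cq^\kappa(\log q)^{3\kappa+1}\log(mq).
\]
This is false when $m$ is a large enough multiple of $q^\kappa(\log q)^{3\kappa+2}$.

For such $m$, each unit $\theta$ has an index $i$ with $G_\theta(X_i)\ge t_0/3$. On $D_i$, for every $\pi$, the residual $f-\gamma P_\pi f$ has constant sign and magnitude at least $t_0/6$. Since $\omega(D_i)>0$, the instrument $(1_{D_1},\ldots,1_{D_m})^\T$ is identifying.

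Proof of part 3: Use the tree of Lemma~\ref{tree}, with patients starting at the root, equal randomization, and observation until follow-up ends. Let $\Phi$ be a basis of the space $E$ in that lemma. Every state has positive $\omega$-mass, so this is a model.

Let $\psi$ have $m\le3K^L/4$ coordinates. The functions $r$ supported on the leaves with $\int\psi r\dd\omega=0$ form a space of dimension at least $K^L/4$. The Euclidean projection $Q$ onto this space has trace at least $K^L/4$, so $Q_{ww}\ge1/4$ for some leaf $w$. Then $r=Q1_{\{w\}}/Q_{ww}$ satisfies $r(w)=1$ and $\|r\|_2^2=1/Q_{ww}\le4$. Lemma~\ref{tree} supplies a regime $\pi$ with positive probabilities and a nonzero $f=\Phi^\T\theta$ with $f-\gamma P_\pi f=r$. Hence $W(\pi)\theta=0$.

It follows that $m^*(q)>3K^L/4$ whenever $q\ge q_L$. For the largest such $L$, we have $L\le C\log q$ and $q<q_{L+1}$, so
\begin{equation}\label{leaves}
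K^L=(\gamma^{-2L})^\kappa\ge C^{-1}\{q/(\log q)^6\}^\kappa .
\end{equation}
Values $q<q_1$ are absorbed by the constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{regret}]
Proof of part 1: We combine per-decision importance weighting \citep{precup} with regression on an optimal design \citep{lattimore}. Fix $\pi\in\Pi$ and write $V=V(\pi,\cdot)$. For an equally randomized trajectory of $T$ transitions, let $\rho_t=\prod_{v\le t}K\pi(A^v;S^v)$ and
\[
Y(f)=\sum_{t=1}^T\gamma^{t-1}\rho_tU^t+\gamma^T\rho_Tf(S^{T+1}).
\]
Weights and terms after the end of follow-up are zero. Since $\E(\rho_t^2\mid S^1)\le K^t$, every $f$ with $|f|\le(1-\gamma)^{-1}$ satisfies
\[
\E\{Y(f)\mid S^1\}=\{V+\gamma^TP_\pi^T(f-V)\}(S^1),
\qquad
\E\{Y(f)^2\mid S^1\}\le v_T,
\]
where $v_T=C(K\gamma^2)^T$. For $6\le n\le N$, we construct an estimator of $V_{\mathcal R}(\pi)$ with mean squared error at most $CN\Delta^2/n$. It uses at most $n$ trajectories, each of length $T\le C\log N$.

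If $N\le q^\kappa$, take $T=\lceil\log N/\log K\rceil$ and average $Y(0)$ over $n$ trajectories started from $\mathcal R$. The mean squared error is at most $v_T/n+C\gamma^{2T}\le CN^{1-1/\kappa}/n$.

If $N>q^\kappa$, take the least $T$ with $2q\gamma^{2T}\le1/4$, so that $v_T\le Cq^{\kappa-1}$. Discard linearly dependent basis functions. Perturbing an optimal design on the closure of the range of $\Phi$ gives a distribution $\varrho$ of states for which $\Sigma=\int\Phi\Phi^\T\dd\varrho$ satisfies $\Phi^\T\Sigma^{-1}\Phi\le2q$ everywhere. Put $H(s,x)=\Phi(s)^\T\Sigma^{-1}\Phi(x)$. Then $\int H(s,\cdot)^2\dd\varrho\le2q$, and compatibility gives $\int H(s,\cdot)V\dd\varrho=V(s)$.

Let $f_0=0$. Define $f_j(s)$ by averaging $H(s,S^1)Y(f_{j-1})$ over $2^j$ new trajectories started from $\varrho$, and truncating the result to $[-(1-\gamma)^{-1},(1-\gamma)^{-1}]$. Let $e_j=\sup_s\E\{f_j(s)-V(s)\}^2$. Separating conditional bias from conditional variance gives
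\[
e_j\le2q\gamma^{2T}e_{j-1}+2qv_T2^{-j}\le e_{j-1}/4+2qv_T2^{-j},
\]
so $e_j\le Cqv_T2^{-j}$. With $J=\lfloor\log_2(n/3)\rfloor$, average $Y(f_J)$ over $2^J$ new trajectories started from $\mathcal R$. The mean squared error is at most $v_T2^{-J}+\gamma^{2T}e_J\le Cq^{\kappa-1}/n$.

Neither design depends on $\pi$. Repeat the relevant one $B=\lceil8\log(N|\Pi|)\rceil$ times with $n=\lfloor N/(BT)\rfloor$, and select the regime with the largest median estimate. By the inequalities of Chebyshev and Hoeffding, all medians have error at most $C\Delta(BT)^{1/2}$, except with probability $|\Pi|e^{-B/8}\le1/N$. This proves the bound if $n\ge6$. If $n<6$, the bound is trivial, because $\Delta\ge N^{-1/2}$ and regret is at most $2/(1-\gamma)$.

Proof of part 2: Take the tree of Lemma~\ref{tree}, with $K^L\le N$ and $\mathcal R$ concentrated at the root. Put $b=\gamma^{L+1}/4$ and $\epsilon=(K^L/N)^{1/2}/2$. Add states $z^\pm$ and, for each leaf $x$, states $y_x^\pm$. Follow-up ends after one treatment at any added state. The utility is $\pm1$ at $z^\pm$, it is $\pm1(a\ne0)$ at $y_x^\pm$, and it is zero on the tree.

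Under the law $P^0$, a leaf $x$ leads to each of $y_x^+,y_x^-,z^+,z^-$ with probability $1/8$. This mass is taken from the probability of ending follow-up. For each leaf $v$, the law $P^v$ differs from $P^0$ only at $v$, where
\[
P^v(y_v^\pm\mid v,a)=\frac{1\pm\epsilon}{8},
\qquad
P^v(z^\pm\mid v,a)=\frac{1\mp\epsilon b\,1(a\ne0)}{8}.
\]

For each leaf $w$, apply Lemma~\ref{tree} to $r=1_{\{w\}}$ to obtain $f_w$ and $\pi_w$. Put $\tau_w=\gamma^{-L}f_w(o)\in[0.9,1.4]$ and $\varpi_w(x)=1-\pi_w(0;x)$. The equation $f_w-\gamma P_{\pi_w}f_w=r$ at a leaf $x$ reads
\[
\frac{f_w(x)}{2\tau_w}=b\varpi_w(x)+\frac{1(x=w)}{2\tau_w}.
\]
This number lies in $(0,1)$. Extend $\pi_w$ so that it gives a nonzero treatment with this probability at $y_x^\pm$, and extend it arbitrarily at $z^\pm$. Let $\Pi$ consist of these $K^L$ regimes.

Under $P^v$ and $\pi_w$, the expected discounted utility from the added states that follow a leaf $x$ is zero if $x\ne v$. At $x=v$, it equals
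\[
\frac{\gamma\epsilon}4\left\{\frac{f_w(v)}{2\tau_w}-b\varpi_w(v)\right\}
=\frac{\gamma\epsilon}{8\tau_w}1(v=w).
\]
By uniqueness of the solution of the Bellman equation, $V(\pi_w,\cdot)=1(v=w)\gamma\epsilon f_w/(8\tau_w)$ on the tree. The value is $\pm f_w(x)/(2\tau_w)$ at $y_x^\pm$ and $\pm1$ at $z^\pm$. One space of dimension at most $2q_L+1$ therefore contains all these value functions, and with it every $P^v$ is compatible. Under $P^v$, the regime $\pi_v$ has value $\gamma^{L+1}\epsilon/8$ and all other members of $\Pi$ have value zero.

One observation at $v$ contributes at most $-\frac14\log(1-\epsilon^2)\le\epsilon^2/3$ to the Kullback--Leibler divergence from $P^0$ to $P^v$. Other observations contribute nothing. Let $N_v$ be the expected number of observations at $v$ under $P^0$, so that $\sum_vN_v\le N$. The chain rule and the inequalities of Pinsker and Jensen give
\[
K^{-L}\sum_vP^v(\widehat\pi=\pi_v)
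\le K^{-L}+K^{-L}\sum_v(N_v\epsilon^2/6)^{1/2}
\le\frac12+\frac1{\sqrt{24}}<\frac34 .
\]
Under some $P^v$, the regret is thus at least
\[
\frac{\gamma^{L+1}\epsilon}{32}=\frac\gamma{64}\left\{\frac{(K^L)^{1-1/\kappa}}N\right\}^{1/2}.
\]
Take the largest $L$ with $K^L\le N$ and $2q_L+1\le q$. As in (\ref{leaves}), $K^L\ge C^{-1}\min[N,\{q/(\log q)^6\}^\kappa]$, which gives the result.
\end{proof}

\begin{alem}\label{contact}
Let $O\subset\R^d$ be an open cube with coordinates $(y,z)$, where $z\in\R$. Let $\mathcal F$ be a finite-dimensional space of smooth functions on $O$ in which no nonzero member has all its derivatives zero at a point. Suppose that for every $(\alpha,\beta)$, some nonzero $h\in\mathcal F$ satisfies $\partial_z^ih=0$ on $O\cap\{z=\alpha+\beta^\T y\}$ for $0\le i<k$. Then $\dim\mathcal F\ge\binom{d+k}k$.
\end{alem}

\begin{proof}[Proof of Lemma~\ref{contact}]
Write $O=Y\times Z$. Restrict $\xi=(\alpha,\beta)$ to a nonempty open set on which $\alpha+\beta^\T y\in Z$ for all $y\in Y$. The linear functionals
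\[
h\mapsto\partial_z^ih(y,\alpha+\beta^\T y),\qquad i<k,\ y\in Y,
\]
depend smoothly on $\xi$. Choose a $\xi$ at which their span has maximal dimension, and choose a basis from among them. It remains a basis for nearby $\xi$. Their common null space, which is nonzero, therefore varies smoothly on a neighborhood $\Xi$. After shrinking $\Xi$, we can select a nonzero member $h_\xi$ of it that depends smoothly on $\xi\in\Xi$.

Let $j\ge k$ be the least integer such that $\partial_z^jh_\xi(y,\alpha+\beta^\T y)\ne0$ for some $(\xi,y)\in\Xi\times Y$. It is finite, since otherwise all derivatives of $h_\xi$ would vanish on the hyperplane. By Taylor's theorem,
\[
h_\xi(y,z)=(z-\alpha-\beta^\T y)^j\,v(\xi,y,z),
\]
where $v$ is continuous and is nonzero at some $(\xi_0,y_0,z_0)$ with $z_0=\alpha_0+\beta_0^\T y_0$. Use the coordinates $y-y_0$ and $z-\alpha_0-\beta_0^\T y$, and reparametrize the hyperplanes accordingly. This makes $(\xi_0,y_0,z_0)=0$. Then, for all fixed $\alpha,\beta,y,z$,
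\[
\lim_{\epsilon\downarrow0}\epsilon^{-2j}h_{(\epsilon^2\alpha,\epsilon\beta)}(\epsilon y,\epsilon^2z)
=v(0)\,(z-\alpha-\beta^\T y)^j .
\]
The $j$th powers of affine functions span the polynomials of degree at most $j$. By density, so do those with a nonzero coefficient of $z$. Hence there are $\binom{d+j}j$ parameters and equally many points for which the matrix of limits is nonsingular. The matrix on the left is then nonsingular for small $\epsilon$. Thus $\dim\mathcal F\ge\binom{d+j}j\ge\binom{d+k}k$.
\end{proof}

\begin{alem}\label{tree}
For $L\ge1$, let the states be the words over $\mathcal A$ of length at most $L$, with the empty word $o$ as root. At a word $x$ of length less than $L$, treatment $a$ leads to $xa$. At a leaf, each nonzero treatment leads to $o$ with probability $1/2$, and otherwise follow-up ends.

There is a space $E$ of functions on this tree, of dimension at most $q_L=C_2L^6\gamma^{-2L-2}\log K$ with $C_2$ absolute, that has the following property. Let $r$ be supported on the leaves, with $\|r\|_2\le2$ and $r(w)=1$ for some leaf $w$. Then there are $f\in E$ and a regime $\pi$ with all probabilities positive such that
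\[
f-\gamma P_\pi f=r,\qquad0.9\le\gamma^{-L}f(o)\le1.4 .
\]
\end{alem}

\begin{proof}[Proof of Lemma~\ref{tree}]
Put $b=\gamma^{L+1}/4$, $\zeta=b/(10L)$ and $\delta=\zeta/(80L)$. For $0\le\ell\le L$, let $H_\ell$ be a space of functions on $\mathcal A^\ell$ as in (\ref{kashin}).

We first strengthen (\ref{kashin}). For any $v$ and any set $B$ of at most $1/(4\delta^2)$ words, some $h\in H_\ell$ satisfies
\begin{equation}\label{interp}
h=v\mbox{ on }B,\qquad\|h-v\|_\infty\le2\delta\|v\|_2 .
\end{equation}
To see this, put $v^0=v$, let $h^i$ approximate $v^i$ as in (\ref{kashin}), and put $v^{i+1}=(v^i-h^i)1_B$. Then $\|v^{i+1}\|_2\le\|v^i\|_2/2$. The sum $h=\sum_ih^i$ satisfies $v-h=\sum_i(v^i-h^i)1_{B^c}$, which gives (\ref{interp}).

For a function $F$ on $\mathcal A^{\ell+1}$, write $\bar F(x)=K^{-1}\sum_aF(xa)$. Let $\chi(0)=-1$, $\chi(1)=1$, and $\chi(a)=0$ otherwise. Define
\[
g_\ell(x)=b+\zeta\sum_{i\le\ell}\chi(x_i)\in[0.9b,1.1b],
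\]
so that $\bar g_{\ell+1}=g_\ell$. This function creates a small treatment effect at every word, which the regime will use to absorb errors. Let $E$ consist of the functions that equal $\gamma^{L-\ell}F_\ell$ on each $\mathcal A^\ell$, where
\[
F_L=\lambda g_L+h_L,\qquad F_\ell=\bar F_{\ell+1}+h_\ell\quad(\ell<L),
\]
for some $\lambda\in\R$ and $h_\ell\in H_\ell$. Its dimension is at most $1+(L+1)C_1\delta^{-2}\log(eK^L)\le q_L$.

Given $r$ and $w$, put $r_L=r$ and $r_\ell=\bar r_{\ell+1}$, so that $\|r_\ell\|_2\le2$. Let $w_\ell$ be the prefix of $w$ of length $\ell$. Take $\lambda=1$. We choose $h_L,\ldots,h_0$ in turn so that
\begin{equation}\label{induct}
\|F_\ell\|_\infty\le3,\qquad
|F_\ell-g_\ell-r_\ell|\le12(L-\ell+1)\delta\quad\mbox{off }w_\ell .
\end{equation}
By (\ref{interp}), choose $h_L$ with $h_L(w)=1$ and $\|h_L-r\|_\infty\le4\delta$. Then (\ref{induct}) holds at level $L$, and $F_L(w)\in[1,1.3]$.

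Suppose that (\ref{induct}) holds at level $\ell+1$. Call $x\in\mathcal A^\ell\setminus\{w_\ell\}$ exceptional if $\max_a|r_{\ell+1}(xa)|>\zeta/4$. There are at most $64/\zeta^2$ exceptional words, and $1+64/\zeta^2\le1/(4\delta^2)$. Put
\[
\tau=\left(1-\frac1{60L}\right)\{F_{\ell+1}(w_{\ell+1})-\bar F_{\ell+1}(w_\ell)\},
\]
so that $|\tau|\le6$. Apply (\ref{interp}) to $v=\tau1_{\{w_\ell\}}$. This gives $h_\ell$ that equals $\tau$ at $w_\ell$, vanishes at exceptional words, and has magnitude at most $12\delta$ elsewhere. The second bound in (\ref{induct}) follows, because no word other than $w_\ell$ has $w_{\ell+1}$ as a child.

We claim that each $F_\ell(x)$ is a convex combination of the values $F_{\ell+1}(xa)$ with all weights positive. At $w_\ell$ and at exceptional words, this holds by construction. At any other word,
\[
|F_{\ell+1}(xa)-g_\ell(x)-\zeta\chi(a)|\le\zeta/4+12L\delta=0.4\zeta
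\]
for all $a$, and hence $|F_\ell(x)-g_\ell(x)|\le0.4\zeta+12\delta\le0.55\zeta$. It follows that $F_{\ell+1}(x0)<F_\ell(x)<F_{\ell+1}(x1)$, which proves the claim. The claim gives the first bound in (\ref{induct}). Taking the weights as $\pi(\cdot;x)$ also gives $f(x)=\gamma P_\pi f(x)$ at every word that is not a leaf.

Along the path to $w$, successive values of $F_\ell(w_\ell)$ differ by at most $6/(60L)$. Therefore $F_0(o)\in[0.9,1.4]$. At a leaf $x$, we have $F_L(x)-r(x)\in[0.8b,1.2b]$, so
\[
\varpi(x)=\frac{F_L(x)-r(x)}{2bF_0(o)}\in(0,1).
\]
Let $\pi$ give treatment $0$ at $x$ with probability $1-\varpi(x)$, and divide $\varpi(x)$ equally among the other treatments. Then
\[
\gamma P_\pi f(x)=\tfrac12\gamma^{L+1}F_0(o)\varpi(x)=f(x)-r(x),
\]
as required.
\end{proof}

\end{document}
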